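# The Cost of Hard Points in First-Order Methods for Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual iteration bounds for training a linear classifier are set by the single worst point of the data set. We determine what such points cost when cost is measured in passes, meaning products with the data matrix and its transpose, and other computation is free. Suppose a hyperplane separates $n$ points of the unit ball with margin $\gamma$, and all but $m$ of the points have margin at least $s$. We give a deterministic, parameter-free method that finds a separator in $\mathcal O(T\log^3 n)$ passes, where
$$T=\min\{\gamma^{-2/3},\ m+(\lambda/s)^{2/3}\},\qquad \lambda=1+\min\{m,\log_2(s/\gamma)\}.$$
Every deterministic method needs $\Omega(T)$ passes, provided $s\le 1/2$ and the number of points and the dimension exceed a fixed polynomial in $T$. In high dimension, we also obtain the complexity of every margin distribution with margins up to $1/2$, within logarithmic factors and for randomized methods as well. For example, $n$ independent separable samples whose margin has bounded density take $\tilde\Theta(n^{2/5})$ passes in the worst case, whereas bounds based on the smallest margin give $n^{2/3}$. On arbitrary data, the same method solves the soft-margin support vector machine exactly. Its pass count depends on the norm of the solution and the number of points near the margin boundaries, and otherwise only logarithmically on the penalty.

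## 1 Introduction

A first-order method for binary classification touches the data only through products with the data matrix and its transpose. On large instances these *passes* are the expensive operation. For separable data, the standard bounds on their number depend polynomially on $1/\gamma$, where $\gamma$ is the smallest margin. This is a fragile description of a data set. One point close to the decision boundary makes $\gamma$ tiny, however well the other points are classified, and a large random sample usually contains such a point.

Hough and Vavasis [7] proposed that the effort should instead reflect how much of the data is easy to classify. They proved a result of this kind for FISTA [1] applied to a perturbed soft-margin support vector machine (SVM) [4]. It assumes that the data consist of two small balls and a small fraction of noise, and that the penalty is $64/n$. They left open the treatment of other penalties. We take up their question without a cluster model and with an arbitrary penalty.

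Our first problem is separation. Suppose that some hyperplane has margin at least $\gamma>0$ on every point, and at least $s\ge\gamma$ on all but $m$ *hard* points. Put
$$\lambda=1+\min\{m,\log_2(s/\gamma)\},\qquad T(m,s,\gamma)=\min\{\gamma^{-2/3},\ m+(\lambda/s)^{2/3}\}.\tag{1}$$
We find a separator in $\mathcal O(T\log^3n)$ passes without knowing $m$, $s$ or $\gamma$ (Theorem 3.1). For $s\le1/2$ and sufficiently large instances, deterministic methods need $\Omega(T)$ passes (Theorem 3.3). Hard points therefore have two costs. Each accounts for about one pass, and together they slow the treatment of the remaining points by the factor $\lambda^{2/3}$. The second cost disappears if we stop as soon as the well-classified points are separated (Theorem 3.2).

Our second problem is the soft-margin SVM with penalty $C$, on data that need not be separable. Let $\mathbf w^*$ be the optimal normal vector, and let $m$ be the number of points whose optimal functional margin is within $s\le1$ of 1. We compute the exact optimizer in $\tilde{\mathcal O}(1+m+(\|\mathbf w^*\|/s)^{2/3})$ passes, where the tilde hides logarithms of $n$, $1+C$ and $1/s$ (Theorem 4.1). The termination test involves no tolerance.

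Bounds in terms of $\gamma$ alone have a long history. The perceptron needs $\mathcal O(\gamma^{-2})$ passes [16], and its accelerated versions need $\mathcal O(\sqrt{\log n}/\gamma)$ [19, 21]. Karmarkar, O'Carroll and Sidford [10, 11] reduced this to $\tilde{\mathcal O}(\gamma^{-2/3})$. That exponent is optimal, by Kornowski and Shamir [12] for deterministic methods and by Wu and Fang [20] for randomized methods that solve the associated matrix game. These results correspond to the case $m=0$ of (1). Rescaling methods depend logarithmically on $\gamma$ but polynomially on the dimension [5]. Margin distributions appear in perceptron mistake bounds [6], and a perceptron that keeps every point it reads as a constraint gives the elementary bound $\mathcal O(m+s^{-2})$. Working sets are classical for the SVM [18, 8, 9], as are screening rules [17]. A revised version of [7] certifies individual points without assumptions on the data, but keeps the cluster model for its separation guarantee. We know of no earlier tight pass bound in terms of the margin distribution.

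Several of our tools have precedents. Minimizing over the span of past gradients is sequential subspace optimization [13], and smoothing the hinge follows Nesterov [15]. Our rule for enlarging the working set is in the spirit of Clarkson's algorithm [3]. Charging progress to a weighted Frobenius norm and controlling the weights dyadically are ideas from [10]; we implement the latter by the Rademacher–Menshov argument. Our deterministic lower bound extends the resisting-oracle chains of [14, 12]. Our randomized lower bound shares with [2, 20] the principle that the unexplored part of a random matrix remains random.

Section 2 presents the method and its analysis for a problem that contains both tasks. Section 3 treats separable data, with upper bounds in Section 3.2, lower bounds in Section 3.3, and margin distributions in Section 3.4. Section 4 treats the SVM. Two technical lemmas and the lower-bound constructions are proved in the appendix.

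The contributions are information-based, as in [10, 12]. The method stores $\mathcal O(k)$ vectors after $k$ iterations, and each iteration solves exactly a convex problem in $\mathcal O(k)$ variables. We do not bound this arithmetic, and we make no claim about FISTA itself.

## 2 A subspace method with a working set

### 2.1 Modeling the two classification problems

Let $A\in\mathbb R^{n\times d}$ have rows $\mathbf a_i^T$, where $\mathbf a_i$ is the $i$th point multiplied by its label. We assume $\|\mathbf a_i\|\le1$ and $n\ge16$. A *pass* takes any $(\mathbf p,\mathbf w)$ and returns $(A^T\mathbf p,A\mathbf w)$. An algorithm has no other access to $A$. In particular, reading a row costs one pass.

Given $\mathbf b\in\mathbb R^n$ and $\alpha,\kappa\ge0$, we minimize over $\mathbf x=(\mathbf w,\beta)\in\mathbb R^d\times\mathbb R$ the function
$$F(\mathbf x)=\alpha\|\mathbf w\|^2+\sum_{i=1}^n\big(|t_i(\mathbf x)|-t_i(\mathbf x)\big),\qquad t_i(\mathbf x)=\mathbf a_i^T\mathbf w+b_i\beta-\kappa .\tag{2}$$
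For the analysis, fix any minimizer $\mathbf x^*=(\mathbf w^*,\beta^*)$, and write $F^*=F(\mathbf x^*)$ and $t_i^*=t_i(\mathbf x^*)$. The *hard* indices are
$$H=\{i:|t_i^*|<1\}.$$

We also allow constraints $\mathbf x\in X=\{\mathbf x:t_i(\mathbf x)\ge0,\ i\in E\}$, provided $\mathbf 0$ and $\mathbf x^*$ lie in $X$. The set $E$ is empty except in the restarted method of Section 3.2.

### 2.2 The algorithm

Set $q=\lceil\log_2n\rceil\ge4$ and $\varepsilon=2^{-q}$, so that $1/(2n)<\varepsilon\le1/n$. Let $z(t)=\max(1-|t|,0)$. Let $\sigma(t)=1$ for $t\ge0$ and $\sigma(t)=-1$ otherwise. For $\theta\in[0,1]$ define
$$\ell_\theta(t)=|t|+\frac\theta q\,z(t)^q,\qquad y_\theta(t)=\sigma(t)\big(1-\theta z(t)^{q-1}\big).$$
The function $y_\theta$ is nondecreasing, so $\ell_\theta$ is convex and $y_\theta(t)$ is a subgradient. It is the derivative unless $t=0$ and $\theta<1$.

The method maintains a *working set* $S_k\supseteq E$, its complement $U_k$, and a subspace $V_k\subseteq\mathbb R^d$. The subspace contains $\mathbf a_i$ for all $i\in S_k$, and the action of $A$ on it is known. Every index also carries a *credit*. Initially $S_1=\emptyset$, $V_1=\{\mathbf 0\}$, and all credits are zero. Define
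$$L_k(\mathbf x,\theta)=F(\mathbf x)+\frac\theta q\Big(\sum_{i\in U_k}z(t_i(\mathbf x))^q-\varepsilon\Big),\qquad G_k(\mathbf x)=\max_{0\le\theta\le1}L_k(\mathbf x,\theta).$$
Both are convex in $\mathbf x$. The added term pushes the points outside the working set away from the kinks of their losses. Iteration $k$ consists of three steps.

1. Compute a saddle point $(\mathbf x_k,\theta_k)$ of $L_k$ over $\mathbf x\in X\cap(V_k\times\mathbb R)$ and $\theta\in[0,1]$. Write $\mathbf x_k=(\mathbf w_k,\beta_k)$, $t_{k,i}=t_i(\mathbf x_k)$, $z_{k,i}=z(t_{k,i})$ and $\sigma_{k,i}=\sigma(t_{k,i})$.
2. Add $\sum_{i\in U_k}(\sigma_{k,i}-1)\mathbf a_i$ and $\sum_{i\in U_k}\sigma_{k,i}z_{k,i}^{q-1}\mathbf a_i$ to the subspace.
3. If $\theta_k>0$, distribute one unit of credit over $U_k$ in proportion to $z_{k,i}^{q-1}$. Move every index whose credit has reached 1 into the working set, and add its row to the subspace.

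The saddle point exists by Lemma A.1, and finding it uses no passes. At most $k$ rows are read in $k$ iterations. Each new vector takes one pass to form and one to multiply by $A$. Hence $k$ iterations use at most $6k$ passes.

Let $P_k=\sum_{i\in U_k}z_{k,i}^q$, $Q_k=\sum_{i\in U_k}z_{k,i}^{q-1}$, and
$$\Phi_k=G_k(\mathbf x_k)-F^*=F(\mathbf x_k)-F^*+\max(P_k-\varepsilon,0)/q .$$
Since $V_k$ grows and $U_k$ shrinks, $\Phi_k$ is nonincreasing. Comparison with $\mathbf x=\mathbf 0$ gives $0\le\Phi_k\le n(2\kappa+1)$. We also have
$$P_k\le\varepsilon+q\Phi_k,\qquad \theta_k<1\implies P_k\le\varepsilon,\qquad \theta_k>0\implies P_k\ge\varepsilon .\tag{3}$$
Thus Step 3 is well defined. If $\theta_k<1$, then $|t_{k,i}|\ge1/2$ for all $i\in U_k$. If $\theta_k>0$, Hölder's inequality gives
$$Q_k\le n^{1/q}P_k^{1-1/q}\le4P_k .\tag{4}$$

Let $\Pi_k$ be the orthogonal projection onto $V_k$, and put $y_{k,i}=y_{\theta_k}(t_{k,i})$. Define $r_k\ge0$ and a unit vector $\mathbf u_k$ by
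$$r_k\mathbf u_k=(I-\Pi_k)\sum_{i\in U_k}(y_{k,i}-1)\mathbf a_i ,$$
with $\mathbf u_k=\mathbf 0$ if $r_k=0$. By Step 2, $\mathbf u_k\in V_{k+1}\cap V_k^\perp$. The nonzero $\mathbf u_k$ are therefore orthonormal. They lie in the row space of $A$, so there are at most $n$ of them. With $\omega_k=|\mathbf u_k^T\mathbf w^*|$ we get
$$\sum_k\omega_k^2\le\|\mathbf w^*\|^2.\tag{5}$$
Finally, for $j<k$, Step 2 and the inclusion $U_j\setminus U_k\subseteq S_k$ give
$$\sum_{i\in U_k}\big(y_\theta(t_{j,i})-1\big)\mathbf a_i\in V_k\qquad\text{for every }\theta\in[0,1].\tag{6}$$

### 2.3 Collecting the hard points

Write $D_\theta(t',t)=\ell_\theta(t')-\ell_\theta(t)-y_\theta(t)(t'-t)\ge0$. We need four scalar estimates.

**Lemma 2.1.** *Let $h=z(t)^{q/2}$, $h'=z(t')^{q/2}$, $D=D_\theta(t',t)$ and $\Delta=y_\theta(t)-y_\theta(t')$.*

*(i) $\theta(h-h')^2\le qD$.*

*(ii) If $\sigma(t)=\sigma(t')$, then $\Delta^2\le32q\theta(h^2+h'^2+\varepsilon^2)D$.*

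*(iii) If $\sigma(t)\ne\sigma(t')$ and $\theta=1$, then $\Delta^2\le2qD$ and $1\le2h^2+2qD$.*

*(iv) If $\sigma(t)\ne\sigma(t')$ and $|t|,|t'|\ge1/3$, then $D\ge1/3$ and $\Delta^2\le3qD$.*

*Proof.* See Section A of the appendix. □

The next lemma compares $\mathbf x_k$ first with an earlier iterate and then with $\mathbf x^*$.

**Lemma 2.2.** *For $j<k$,*
$$\sum_{i\in U_k}D_{\theta_k}(t_{j,i},t_{k,i})\le\Phi_j-\Phi_k.\tag{7}$$
*For every $k$,*
$$\Phi_k+\tfrac34\theta_kP_k\le r_k\omega_k+\theta_k\sum_{i\in U_k\cap H}z_{k,i}^{q-1}.\tag{8}$$

*Proof.* Let $f(\mathbf x)=\alpha\|\mathbf w\|^2+\sum_{i\in S_k}(|t_i(\mathbf x)|-t_i(\mathbf x))$, so that
$$L_k(\mathbf x,\theta_k)=f(\mathbf x)+\sum_{i\in U_k}\big(\ell_{\theta_k}(t_i(\mathbf x))-t_i(\mathbf x)\big)-\theta_k\varepsilon/q .$$
By (3), the sum over $U_k$ is differentiable at $\mathbf x_k$. Optimality of $\mathbf x_k$ gives, for all $\mathbf x\in X\cap(V_k\times\mathbb R)$,
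$$f(\mathbf x)-f(\mathbf x_k)+\sum_{i\in U_k}(y_{k,i}-1)\big(t_i(\mathbf x)-t_{k,i}\big)\ge0.\tag{9}$$
Taking $\mathbf x=\mathbf x_j$ shows that the left side of (7) is at most $L_k(\mathbf x_j,\theta_k)-L_k(\mathbf x_k,\theta_k)$. Since $L_k(\mathbf x_j,\theta_k)\le G_j(\mathbf x_j)$ and $L_k(\mathbf x_k,\theta_k)=G_k(\mathbf x_k)$, this proves (7).

Now take $\mathbf x=(\Pi_k\mathbf w^*,\beta^*)$. For $i\in S_k$ we have $t_i(\mathbf x)=t_i^*$. Hence $\mathbf x\in X$ and $f(\mathbf x)\le f(\mathbf x^*)$, and (9) yields
$$f(\mathbf x_k)\le f(\mathbf x^*)+\sum_{i\in U_k}(y_{k,i}-1)(t_i^*-t_{k,i})+r_k\omega_k .$$
Substituting this into $\Phi_k=L_k(\mathbf x_k,\theta_k)-F^*$ gives
$$\Phi_k\le r_k\omega_k+\sum_{i\in U_k}\big[\ell_{\theta_k}(t_{k,i})-y_{k,i}t_{k,i}\big]+\sum_{i\in U_k}\big[y_{k,i}t_i^*-|t_i^*|\big].$$
The first bracket equals $\theta_kz_{k,i}^{q-1}-\theta_k(1-1/q)z_{k,i}^q$. The second is at most $-\theta_kz_{k,i}^{q-1}|t_i^*|$. Since $|t_i^*|\ge1$ outside $H$ and $q\ge4$, we obtain (8). □

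Call an iteration *collecting* if it gives more than $1/16$ of a unit of credit to hard indices, and *regular* otherwise. The algorithm does not need to know which case occurs.

**Lemma 2.3.** *At most $32|H|$ iterations are collecting. Every regular iteration satisfies*
$$\Phi_k+\tfrac12\theta_kP_k\le r_k\omega_k.\tag{10}$$

*Proof.* An index receives less than two units of credit in total, which gives the first claim. In a regular iteration, the last term of (8) is at most $\theta_kQ_k/16$. By (4), this is at most $\theta_kP_k/4$. □

### 2.4 A data-dependent bound on the number of iterations

It remains to count the regular iterations. We show that in each of them a product of three quantities is large, while each quantity has a bounded sum.

**Lemma 2.4.** *Let $\varphi>0$, and let $\mathcal K$ be the set of regular iterations with $\varphi/2<\Phi_k\le\varphi$. Then*
$$|\mathcal K|=\mathcal O\Big(q+q^2\big(\textstyle\sum_{k\in\mathcal K}\omega_k^2\big)^{1/3}\Big).$$

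*Proof.* By (10), $r_k>0$ on $\mathcal K$, so $|\mathcal K|\le n$. Put $\tau_k=\theta_k/(\varphi+\theta_k\varepsilon)\in[0,2^q]$. We split $\mathcal K$ into $q+2$ classes. One class consists of the iterations with $\theta_k=1$. The other iterations are classified by which of the intervals $[0,1],(1,2],(2,4],\dots,(2^{q-1},2^q]$ contains $\tau_k$.

Fix a nonempty class and renumber its iterations $0,\dots,N$, where $N<2^q$. Let $\tau=\max_l\tau_l$, $\vartheta=\min_l\theta_l$ and $h_{l,i}=z_{l,i}^{q/2}$. Define
$$W_i=\max\{h_{l,i}^2:\ 0\le l\le N,\ i\in U_l\},$$
with $W_i=0$ if the set is empty. Let $\chi_i=1$ if $i\in U_l$ and $\sigma_{l,i}\ne\sigma_{l-1,i}$ for some $l\ge1$, and let $\chi_i=0$ otherwise. Set
$$c_i=\tau(2W_i+\varepsilon^2)+\frac{\chi_i}{\varphi+\vartheta\varepsilon}.$$

*Step 1: $\tau\sum_iW_i=\mathcal O(q^3)$.* In the class with $\theta_l<1$ and $\tau_l\le1$, (3) gives $\tau\sum_iW_i\le\sum_lP_l\le n\varepsilon\le1$.

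In every other class, $\vartheta>0$ and $\tau\le2\min_l\tau_l\le2\vartheta/\varphi$. Consider the dyadic intervals $[j,j']=[a2^e,(a+1)2^e]\subseteq[0,N]$ with $0\le e<q$. Each $[0,l]$ is a concatenation of at most $q$ of them. Moreover, $i\in U_l$ implies $i\in U_{j'}$ for all $j'\le l$. By Cauchy–Schwarz,
$$\sum_iW_i\le(q+1)\Big(P_0+\sum_{[j,j']}\ \sum_{i\in U_{j'}}(h_{j',i}-h_{j,i})^2\Big).$$
By Lemma 2.1(i) and (7), the inner sum is at most $q(\Phi_j-\Phi_{j'})/\vartheta$. For each of the $q$ lengths, these differences telescope to at most $\varphi$. Using (3),
$$\tau\sum_iW_i\le(q+1)\big(\tau\varepsilon+q\tau\varphi+q^2\tau\varphi/\vartheta\big)\le(q+1)(1+q+2q^2).$$

*Step 2: $\sum_ic_i=\mathcal O(q^3)$.* First, $\tau n\varepsilon^2\le1$. In a class with $\theta_l<1$, Lemma 2.1(iv) and (7) give $\sum_i\chi_i\le3\varphi$. In the class with $\theta_l=1$, Lemma 2.1(iii) and (7) give $\sum_i\chi_i\le2\sum_iW_i+2q\varphi$, and there $1/(\varphi+\vartheta\varepsilon)=\tau$. In both cases the claim follows from Step 1.

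*Step 3: counting.* Let $l\ge1$. Since $\mathbf u_l\perp V_l$, (6) gives
$$r_l=\sum_{i\in U_l}\big(y_{\theta_l}(t_{l,i})-y_{\theta_l}(t_{l-1,i})\big)\,\mathbf a_i^T\mathbf u_l .$$
By Lemma 2.1(ii)–(iv), the square of the $i$th difference is at most
$$32q\,(\varphi+\theta_l\varepsilon)\,c_i\,D_{\theta_l}(t_{l-1,i},t_{l,i}).$$
Put $\delta_l=(\Phi_{l-1}-\Phi_l)/\varphi$ and $e_l=\sum_ic_i(\mathbf a_i^T\mathbf u_l)^2$. Cauchy–Schwarz and (7) give
$$r_l^2\le32q\,\varphi(\varphi+\theta_l\varepsilon)\,\delta_le_l .$$
On the other hand, (10) and (3) give $r_l\omega_l\ge(\varphi+\theta_l\varepsilon)/2$. Therefore
$$1\le128\,q\,\omega_l^2\,\delta_l\,e_l .$$
We have $\sum_l\delta_l\le1$. Since the $\mathbf u_l$ are orthonormal and $\|\mathbf a_i\|\le1$, we also have $\sum_le_l\le\sum_ic_i=\mathcal O(q^3)$. Taking cube roots, summing over $l$, and applying Hölder's inequality,
$$N=\mathcal O\Big(q^{4/3}\big(\textstyle\sum_l\omega_l^2\big)^{1/3}\Big).$$
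Summing $N+1$ over the $q+2$ classes and using Hölder's inequality again completes the proof. □

**Theorem 2.1.** *Let $0<\eta<1$ and $\Lambda=\lceil\log_2(n(2\kappa+1)/\eta)\rceil$. The number of regular iterations with $\Phi_k>\eta$ is*
$$\mathcal O\Big(q\Lambda+q^2\Lambda^{2/3}\big(\textstyle\sum_k\omega_k^2\big)^{1/3}\Big),$$
*where the sum runs over those iterations and is at most $\|\mathbf w^*\|^2$.*

*Proof.* Cover $(\eta,n(2\kappa+1)]$ by $\Lambda$ intervals of the form $(\varphi/2,\varphi]$. Apply Lemma 2.4 to each, and then use Hölder's inequality and (5). □

## 3 Separable data

### 3.1 Assumptions on the data

A *separator* is a vector $\mathbf w$ with $A\mathbf w>\mathbf 0$. Affine hyperplanes reduce to this case by appending a constant coordinate and rescaling, which changes margins by a constant factor.

For an integer $m\ge0$ and $0\le\gamma\le s\le1$ with $s>0$, let $\mathcal D(m,s,\gamma)$ be the class of matrices for which some $\bar{\mathbf w}$ with $\|\bar{\mathbf w}\|\le1$ satisfies
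$$\mathbf a_i^T\bar{\mathbf w}\ge\gamma\ \text{ for all }i,\qquad \mathbf a_i^T\bar{\mathbf w}\ge s\ \text{ for all but at most }m\text{ indices }i.$$
The points with $\mathbf a_i^T\bar{\mathbf w}\ge s$ are *well-classified*. The vector $\bar{\mathbf w}$ need not maximize the margin.

We apply the method with $\alpha=\kappa=0$ and $\mathbf b=\mathbf 0$, so it has no parameters. Here $F^*=0$, and thus $\Phi_k$ is computable. In the analysis we take $\mathbf w^*=\bar{\mathbf w}/s$. Then $|H|\le m$, $\|\mathbf w^*\|\le1/s$, and $\mathbf 0,\mathbf x^*\in X$ for every $E$.

### 3.2 Obtaining a separating hyperplane

At each iteration we test whether $V_k$ contains a separator, and stop if it does. The test is a linear program and needs no passes.

**Lemma 3.1.** *Suppose $\Phi_k\le n^{-3}$. Then $t_{k,i}\ge1/3$ for $i\in U_k$, and $t_{k,i}\ge-\Phi_k/2$ for all $i$. If in addition $\gamma>0$ and $\mathbf a_i^T\bar{\mathbf w}>2\Phi_k$ for all $i\in S_k\setminus E$, then $V_k$ contains a separator.*

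*Proof.* From $F(\mathbf x_k)\le\Phi_k$ we get $t_{k,i}\ge-\Phi_k/2$. By (3), $P_k\le2\varepsilon$, so $z_{k,i}\le2^{1/q-1}<2/3$ on $U_k$. Hence $|t_{k,i}|\ge1/3$ there, and the sign must be positive.

Consider $\mathbf w_k+\frac14\Pi_k\bar{\mathbf w}$. Its inner product with $\mathbf a_i$ is at least $1/3-1/4$ for $i\in U_k$. For $i\in S_k$ it equals $t_{k,i}+\frac14\mathbf a_i^T\bar{\mathbf w}$. This is positive on $E$ because $t_{k,i}\ge0$, and on $S_k\setminus E$ by assumption. □

We alternate between two independent runs. The *plain* run keeps $E=\emptyset$. The *restarted* run proceeds in epochs. An epoch ends after the first iteration with $\Phi_k\le n^{-3}$. The run then replaces $E$ by the current working set and continues with the same subspace, working set and credits. If neither run has succeeded after $n$ passes, we read all rows and solve the problem directly.

**Theorem 3.1.** *For every $(m,s,\gamma)$ with $\gamma>0$ and $A\in\mathcal D(m,s,\gamma)$, this procedure returns a separator in $\mathcal O(T(m,s,\gamma)\log^3n)$ passes.*

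*Proof.* Since $A\in\mathcal D(0,\gamma,\gamma)$ as well, it suffices to prove the bound $\mathcal O(q^3(m+(\lambda/s)^{2/3}))$. We may assume $s\ge n^{-3/2}$, because otherwise the bound exceeds $n$. Each run has at most $32m$ collecting iterations in total.

Suppose first that $\log_2(s/\gamma)\le m$. By Lemma 3.1, the plain run stops once $\Phi_k\le\eta:=\min(n^{-3},\gamma/4)$. For this $\eta$ we have $\Lambda=\mathcal O(q\lambda)$. Theorem 2.1 bounds the number of earlier regular iterations by $\mathcal O(q^2\lambda+q^{8/3}(\lambda/s)^{2/3})$. This suffices because $\lambda\le m+1$.

Otherwise $\lambda=m+1$, and we consider the restarted run. Suppose an epoch ends at iteration $k$ without success. Since $s>2n^{-3}$, Lemma 3.1 shows that $S_k\setminus E$ contains a hard index. That index then joins $E$, so there are at most $m+1$ epochs.

Theorem 2.1 applies within each epoch with $\Lambda=\mathcal O(q)$. Epoch $j$ therefore has $\mathcal O(q^2+q^{8/3}\Omega_j^{1/3})$ regular iterations, where $\Omega_j$ is the sum of $\omega_k^2$ over the epoch. The subspaces remain nested across epochs, so (5) gives $\sum_j\Omega_j\le s^{-2}$. By Hölder's inequality, the total is $\mathcal O(q^2\lambda+q^{8/3}(\lambda/s)^{2/3})$. □

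If only the well-classified points matter, we can stop earlier. This works even when the hard points lie on the hyperplane.

**Theorem 3.2.** *Let $A\in\mathcal D(m,s,0)$ with $s\ge n^{-3/2}$. Stop the plain run at the first $k$ with $\Phi_k\le n^{-3}$. This takes $\mathcal O(m+s^{-2/3}\log^3n)$ passes. With no further passes, and without knowing $m$ or $s$, one can then compute $\hat{\mathbf w}$ such that $\mathbf a_i^T\hat{\mathbf w}>0$ for every well-classified point.*

*Proof.* The count follows from Lemma 2.3 and Theorem 2.1. For $i\in S_k$, let $\mathbf v_i$ maximize $\mathbf a_i^T\mathbf v$ subject to $\mathbf v\in V_k$, $\|\mathbf v\|\le1$, and $\mathbf a_j^T\mathbf v\ge0$ for all $j\in S_k$. The vector $\Pi_k\bar{\mathbf w}$ is feasible, so $\mathbf a_i^T\mathbf v_i\ge\mathbf a_i^T\bar{\mathbf w}$. Put
$$\hat{\mathbf w}=\mathbf w_k+\frac1{4n}\sum_{i\in S_k}\mathbf v_i .$$
By Lemma 3.1, $\mathbf a_i^T\hat{\mathbf w}\ge1/12$ on $U_k$. For well-classified $i\in S_k$, we get $\mathbf a_i^T\hat{\mathbf w}\ge s/(4n)-n^{-3}/2>0$. □

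### 3.3 Lower bounds

A randomized algorithm is required to succeed with probability at least $2/3$ on every matrix of the class, within a fixed number of passes. We use two constructions. In the first, a small set of points costs a number of passes proportional to its size.

**Lemma 3.2.** *Let $N\ge3$ be odd, $n\ge2N$ and $d\ge N+2$. There is a family of matrices, each with a unit vector that gives margin at least $N^{-3/2}/80$ to the first $2N$ rows and at least $1/2$ to the remaining rows. The remaining rows are identical. Any randomized algorithm that finds a separator on this family needs at least $(N-1)/2$ passes.*

*Proof.* See Section B.1 of the appendix. □

In the second, each hard point hides among well-classified points, and the search for it cannot begin until the previous one has been found.

**Lemma 3.3.** *Let $L,Q\ge1$ be integers, $n\ge15(LQ)^4$, $d\ge3LQ+2$, and $s_0=1/(70\sqrt{LQ^3})$. Any deterministic algorithm that finds a separator on $\mathcal D(L+1,s_0,2^{-L}s_0)$ needs at least $LQ$ passes.*

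*Proof.* See Section B.2 of the appendix. □

**Theorem 3.3.** *There is an absolute constant $c_0$ with the following property. Let $0<\gamma\le s\le1/2$, $T=T(m,s,\gamma)$, $n\ge c_0T^4$ and $d\ge c_0T$. Any deterministic algorithm that finds a separator on $\mathcal D(m,s,\gamma)$ needs $\Omega(T)$ passes.*

*Proof.* One pass is always needed, so bounds of constant size are trivial. Let $T_1=\min(m,\gamma^{-2/3})$ and $T_2=(\lambda/s)^{2/3}$. Since $\lambda\le2s/\gamma$, we have $T_2=\mathcal O(\gamma^{-2/3})$, and so $T=\Theta(T_1+T_2)$. Apply Lemma 3.2 with the largest odd $N\le\min(m/2,(80\gamma)^{-2/3})$. This gives $\Omega(T_1)$.

If $\lambda<3$, Lemma 3.2 with the largest odd $N\le(80s)^{-2/3}$ gives $\Omega(T_2)$. If $\lambda\ge3$, put $L=\lfloor\lambda\rfloor-2$. Then $L\ge\lambda/4$, $L+1\le m$ and $2^{-L}s\ge\gamma$.

When $L>(70s)^{-2}$, we have $T_2=\mathcal O(m)$, so $T_2=\mathcal O(T_1)$ and we are done. Otherwise take $Q=\lfloor(70s\sqrt L)^{-2/3}\rfloor\ge1$. Then $s_0\ge s$, and Lemma 3.3 gives the bound $LQ=\Theta(T_2)$. □

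Theorems 3.2 and 3.3 show that stopping early can save a polynomial factor over every deterministic method that runs to completion. Take $m=\lceil s^{-2/3}\rceil$, $\gamma=2^{-m}s$, and $n,d$ sufficiently large polynomials in $1/s$. The well-classified points are separated after $\tilde{\mathcal O}(s^{-2/3})$ passes. Separating all points takes $\Omega(s^{-10/9})$ passes in the worst case.

### 3.4 From two margins to margin distributions

Since the procedure has no parameters, Theorem 3.1 holds for the best choice of $s$.

**Corollary 3.1.** *Let $0<\gamma_1\le\dots\le\gamma_n\le1/2$ and*
$$K=\max\{k:\gamma_k\le k^{-3/2}\}.$$
*Consider the matrices for which some unit vector has $k$th smallest margin at least $\gamma_k$ for every $k$. On this class, the procedure finds a separator in $\mathcal O(K\log^{2/3}(1/\gamma_1)\log^3n)$ passes. If $d\ge K+2$, every randomized algorithm needs $\Omega(K)$ passes.*

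*Proof.* The upper bound is trivial if $K=n$. Otherwise apply Theorem 3.1 with $m=K$, $\gamma=\gamma_1$ and $s=\gamma_{K+1}>(K+1)^{-3/2}$.

For the lower bound, we may assume $K\ge60$. Use Lemma 3.2 with the largest odd $N\le K/20$. Its matrices belong to the class because $N^{-3/2}/80\ge K^{-3/2}\ge\gamma_{2N}$. □

**Corollary 3.2.** *Fix $\nu>0$. Suppose the rows are drawn independently from a distribution on the unit ball, and some unit vector $\bar{\mathbf w}$ satisfies $\Pr[\mathbf a^T\bar{\mathbf w}\le t]\le(2t)^\nu$ for all $t\ge0$. With probability at least $0.9$, the procedure separates the sample in $\tilde{\mathcal O}(n^{2/(3\nu+2)})$ passes. When the dimension is unrestricted, any algorithm that succeeds with probability $0.9$ for all such distributions needs $\Omega((n/\log n)^{2/(3\nu+2)})$ passes. The constants depend on $\nu$.*

*Proof.* Take $s=n^{-3/(3\nu+2)}$, $m=\lceil20n(2s)^\nu\rceil$ and $\gamma=\frac12(20n)^{-1/\nu}$. By Markov's inequality and a union bound, $A\in\mathcal D(m,s,\gamma)$ with probability at least $0.9$. Theorem 3.1 gives the upper bound.

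For the lower bound, take a matrix of Lemma 3.2 with $2N+1$ rows. Give each of the first $2N$ rows probability $\ln(200N)/n$, and give the last row the remaining mass. The margin condition holds if
$$2N\ln(200N)/n\le(N^{-3/2}/40)^\nu,$$
which permits $N=\Theta((n/\log n)^{2/(3\nu+2)})$. With probability at least $0.98$, every row appears in the sample. A pass over the sample can be simulated by one pass over the original matrix, so Lemma 3.2 applies. □

For $\nu=1$ the answer is $\tilde\Theta(n^{2/5})$. Replacing the constant 2 in the margin condition by a larger one changes only constants, so this covers margins with bounded density. The smallest margin can be of order $1/n$ in this case, and the bound $\tilde{\mathcal O}(\gamma^{-2/3})$ then gives only $n^{2/3}$.

## 4 Support vector machines

We now drop separability. With labels $b_i\in\{\pm1\}$, penalty $C>0$ and an unregularized intercept, the soft-margin SVM is
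$$\min_{\mathbf w,\beta}\ \frac12\|\mathbf w\|^2+C\sum_{i=1}^n\max\big(1-\mathbf a_i^T\mathbf w-b_i\beta,\,0\big).\tag{11}$$
Let $(\mathbf w_C,\beta_C)$ be any optimizer. For $0<s\le1$, let
$$m(s)=\big|\{i:\ |\mathbf a_i^T\mathbf w_C+b_i\beta_C-1|<s\}\big| .$$
Misclassified points are never counted in $m(s)$, although they are support vectors.

Dividing the variables by $s$ turns (11) into a positive multiple of (2), with $\alpha=s/C$ and $\kappa=1/s$. Then $\mathbf w^*=\mathbf w_C/s$ and $|H|=m(s)$. We run the method with $E=\emptyset$ and return $s\mathbf x_k$ as soon as
$$\theta_k=0\quad\text{and}\quad r_k=0.\tag{12}$$
Both quantities are available after Step 2.

**Theorem 4.1.** *For any data, any $C>0$ and any $s\in(0,1]$, the method returns an exact optimizer of (11). The number of passes is*
$$\mathcal O\Big(m(s)+\Gamma\log n+\big(\Gamma\|\mathbf w_C\|/s\big)^{2/3}\log^2n\Big),\qquad\Gamma=\log\frac{n(1+C)}{s}.$$

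*Proof.* If (12) holds, then (8) gives $\Phi_k=0$, so $\mathbf x_k$ is optimal.

Put $\eta=\min(\varepsilon/q,\alpha/128)$. By Lemma 2.3 and Theorem 2.1 with $\Lambda=\mathcal O(\Gamma)$, an iteration $j$ with $\Phi_j\le\eta$ is reached within the stated bound. At most $32m(s)$ iterations are collecting. It therefore suffices to show that any regular iteration $k>j$ satisfies (12).

By (3), $P_j$ and $P_k$ are at most $2\varepsilon$. Hence $|t_{j,i}|,|t_{k,i}|\ge1/3$ for $i\in U_k$. Since $\Phi_j<1/3$, Lemma 2.1(iv) and (7) show that $\sigma_{j,i}=\sigma_{k,i}$ on $U_k$. Now (6) with $\theta=0$ gives $\sum_{i\in U_k}(\sigma_{k,i}-1)\mathbf a_i\in V_k$. It follows that
$$r_k\le\theta_kQ_k .$$
If $\theta_k=0$, then (12) holds.

Suppose $\theta_k>0$. Then $r_k\le4\theta_kP_k$ by (4), and (10) forces $\omega_k\ge1/8$. Since $\mathbf u_k\perp\mathbf w_k$, we have $\|\mathbf w_k-\mathbf w^*\|\ge\omega_k$. Strong convexity in $\mathbf w$ now gives
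$$\Phi_k\ge F(\mathbf x_k)-F^*\ge\alpha\|\mathbf w_k-\mathbf w^*\|^2\ge\alpha/64>\eta,$$
which is a contradiction. □

The choice of $s$ affects only the cost. Alternating between the runs $s=2^{-j}$, $0\le j\le2q$, attains the bound for the best $s\in[n^{-2},1]$ at the price of a factor $\mathcal O(\log n)$.

For comparison, the standard bound for FISTA on the dual of (11) guarantees $\|\mathbf w-\mathbf w_C\|\le s$ after $\mathcal O(nC/s)$ iterations. This is the order of accuracy at which screening can discard the points far from the margin boundaries. In Theorem 4.1, $nC$ is replaced by $\|\mathbf w_C\|$, which is at most $\sqrt{2nC}$ and remains bounded as $C\to\infty$.

## 5 Conclusion

We determined, within a factor $\log^3n$ on sufficiently large instances, the number of passes a deterministic method needs to separate data in which all but $m$ points are well-classified. The smallest margin enters through the factor $\lambda^{2/3}$, which is at most logarithmic and cannot be removed. The same method solves the soft-margin SVM exactly for every penalty.

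Three questions remain open. Our proof that $\lambda$ is necessary applies only to deterministic methods, and we have no matching lower bound for Theorem 4.1. It would also be useful to attain these pass counts with few stored vectors and inexact subproblem solutions.

## A Details of Section 2

**Lemma A.1.** *The saddle point in Step 1 exists.*

*Proof.* The function $L_k$ is convex in $\mathbf x$ and affine in $\theta$, and $[0,1]$ is compact. By the minimax theorem, it suffices to show that $G_k$ attains its infimum on $X\cap(V_k\times\mathbb R)$.

Let $\mathbf x^j$ be the minimizer of least norm on the intersection of this set with the ball of radius $j$. If a subsequence is bounded, any of its limit points is a minimizer. Otherwise, along a subsequence, $\|\mathbf x^j\|\to\infty$ and $\mathbf x^j/\|\mathbf x^j\|\to\mathbf v=(\mathbf v_w,v_\beta)$.

The values $F(\mathbf x^j)\le G_k(\mathbf 0)$ are bounded. Hence $\alpha\mathbf v_w=\mathbf 0$ and $\mathbf a_i^T\mathbf v_w+b_iv_\beta\ge0$ for all $i$. Where this inequality is strict, $t_i(\mathbf x^j)\to\infty$. Where it is an equality, $t_i(\mathbf x^j-\mathbf v)=t_i(\mathbf x^j)$. For large $j$, the point $\mathbf x^j-\mathbf v$ is therefore feasible, has the same value as $\mathbf x^j$, and has smaller norm. This is a contradiction. □

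*Proof of Lemma 2.1.* Write $z=z(t)$ and $z'=z(t')$.

(i) Since $\ell_\theta=\theta\ell_1+(1-\theta)|\cdot|$, we have $D_\theta\ge\theta D_1$. Since $\ell_1$ is even, $D_1(t',t)\ge D_1(|t'|,|t|)$. So we may take $\theta=1$ and $t,t'\ge0$. If $z>0$, then $t'-t\ge z-z'$. Hence in all cases
$$D=\frac{z'^q-z^q}{q}+z^{q-1}(t'-t)\ge\frac{h'^2}q+\Big(1-\frac1q\Big)h^2-z^{q-1}z'.$$
The weighted AM–GM inequality gives
$$z^{q-1}z'=(h^2)^{1-2/q}(hh')^{2/q}\le(1-2/q)h^2+(2/q)hh'.$$
Thus $D\ge(h-h')^2/q$.

(ii) Suppose $y_\theta$ is $M$-Lipschitz between $t$ and $t'$. Then $D$ is the integral over that segment of $|y_\theta(u)-y_\theta(t)|$, and the integrand is at least $\max(|\Delta|-M|t'-u|,0)$. Therefore
$$\Delta^2\le2MD.\tag{13}$$
When the signs agree, we may take $M=\theta q\max(z,z')^{q-2}$. Considering $z\ge1/4$ and $z<1/4$ separately shows that $z^{q-2}\le16(z^q+\varepsilon^2)$. The same holds for $z'$, and (ii) follows.

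(iii) The function $y_1$ is $q$-Lipschitz on $\mathbb R$, so (13) gives the first claim. The point 0 lies between $t$ and $t'$, so convexity and (i) give $D\ge D_1(0,t)\ge(1-h)^2/q$. Now use $1\le2h^2+2(1-h)^2$.

(iv) Since $\ell_\theta$ is even,
$$D=D_\theta(-t',t)+2|y_\theta(t)||t'|\ge\tfrac23\big(1-(2/3)^3\big)\ge\tfrac13 .$$
Hence $\Delta^2\le4\le3qD$. □

## B Details of Section 3

### B.1 Proof of Lemma 3.2

Let $\mathbf v$ be the first coordinate vector of $\mathbb R^N$. For an orthogonal $N\times N$ matrix $M$, let $A(M)$ have as its $2N$ rows the linear forms
$$(\mathbf x,\xi)\mapsto\frac13\Big(\frac{\xi}{4N}\pm\big((I-M)\mathbf x-\xi\mathbf v\big)_i\Big),\qquad i=1,\dots,N.$$
Each row has norm at most 1. Any separator satisfies $\xi>0$ and
$$\|(I-M)\mathbf x/\xi-\mathbf v\|<\frac1{4\sqrt N}.\tag{14}$$

Let $O$ be Haar distributed on $SO(N)$. Since $N$ is odd, $\ker(I-O)\ne\{\mathbf 0\}$. Choose a unit vector $\mathbf y$ uniformly from this kernel. By conjugation invariance, $\mathbf y$ is uniform on the sphere. The density of $\mathbf v^T\mathbf y$ is at most $\sqrt N/2$. So the event
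$$\mathcal E=\{|\mathbf v^T\mathbf y|\ge1/(4\sqrt N)\}$$
has probability at least $3/4$. Since $\mathbf y^T(I-O)=\mathbf 0^T$, (14) shows that $A(O)$ has no separator on $\mathcal E$.

The matrix $O'=(I-2\mathbf v\mathbf v^T)O$ is uniform among orthogonal matrices of determinant $-1$. It satisfies $(I-O')\mathbf y=2(\mathbf v^T\mathbf y)\mathbf v$. Choose the sign of $\mathbf y$ so that $\mathbf v^T\mathbf y\ge0$. The vector $(\mathbf y,2\mathbf v^T\mathbf y)$ has norm at most $\sqrt5$. On $\mathcal E$, its normalization gives every row of $A(O')$ margin at least $N^{-3/2}/(24\sqrt5)$.

Our family consists of all matrices $A(M)$ with at least this margin. An algorithm that is correct on the family separates $A(O')$ with probability at least $\frac34\cdot\frac23=\frac12$. It separates $A(O)$ with probability at most $\frac14$.

Suppose the algorithm makes $J<(N-1)/2$ passes. Each pass can be simulated by one product with $M$ and one with $M^T$. One more product decides whether the output is a separator. This makes $2J+1\le N-1$ products in all.

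Let $M$ be Haar distributed on the full orthogonal group, and fix the algorithm's random choices. Each product reveals one pair $(\mathbf x,M\mathbf x)$. Let $\mathcal X$ be the span of these vectors $\mathbf x$. Conditionally on the transcript, $M$ restricts to a uniformly random isometry from $\mathcal X^\perp$ to $(M\mathcal X)^\perp$. This follows by induction, because revealing the image or preimage of one vector under a uniform isometry leaves a uniform isometry between the complements.

At the end $\dim\mathcal X^\perp\ge1$, so $\det M$ is a fair sign independent of the transcript. The success probabilities on $A(O)$ and $A(O')$ are therefore equal, which is a contradiction.

Finally, add one coordinate and $n-2N$ copies of its unit vector as rows, and pad with zero columns. Combining the unit separator with the new unit vector divides its margins by $\sqrt2$ and gives the new rows margin $1/\sqrt2$. Since $24\sqrt{10}<80$, the lemma follows. □

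### B.2 Proof of Lemma 3.3

Let $J=LQ$, and suppose the algorithm makes fewer than $J$ passes. By adding dummy passes, we may assume there are exactly $J$ queries $(\mathbf p,\mathbf w)$ and that the last $\mathbf w$ is the output. We index these rounds by $(j,k)$, with $1\le j\le L$ and $1\le k\le Q$, in lexicographic order.

*The matrix.* We use coordinates $\xi_0,\dots,\xi_{L+1}$ and $\zeta_{j,k}$ along orthonormal directions to be chosen. Reserve disjoint blocks of rows $I_1,\dots,I_L$, each of size $13J^3$. One further row of $7A$ is the form $\xi_1-\xi_0$. All remaining rows, of which there is at least one, are the form $\xi_0$. The rows of $7A$ in block $I_j$ are the entries of
$$\xi_0\mathbf 1-2\xi_j\boldsymbol\rho_1+\sum_{k=1}^Q\zeta_{j,k}(\mathbf g_k-\mathbf g_{k-1})+(\xi_{j+1}-\zeta_{j,Q})\mathbf v .\tag{15}$$
Here $\mathbf g_0=\mathbf 0$. The vectors $\boldsymbol\rho_1,\mathbf g_k,\mathbf v\in\mathbb R^{I_j}$ depend on $j$ and are chosen below. We extend them by zero to $\mathbb R^n$.

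*The oracle.* The directions and columns of $\xi_0$ and $\xi_1$ are fixed at the start. In round $(j,k)$, after seeing the query, we fix the direction and column of $\zeta_{j,k}$. If $k=Q$, we also fix those of $\xi_{j+1}$. Each new direction is orthogonal to the previous directions and to every $\mathbf w$ so far, which is possible because $d\ge3J+2$. Each new column will be orthogonal to every $\mathbf p$ of the earlier rounds. We answer each query using the columns fixed so far. By the two orthogonality conditions, every answer agrees with the final matrix.

*Choosing $\boldsymbol\rho_1$.* This vector is chosen in round $(j-1,Q)$, or at the start if $j=1$. Take a vertex of the polytope of vectors in $[-1,1]^{I_j}$ orthogonal to every $\mathbf p$ so far. At most $J$ of its entries differ from $\pm1$. After a change of sign, at least $6J^3$ entries equal 1.

*Choosing $\mathbf g_k$.* Let $\boldsymbol\rho_k=\boldsymbol\rho_1-\sum_{l<k}\mathbf g_l$ and $Z_k=\{i:\rho_{k,i}=1\}$. We maintain the invariant that, at the start of round $(j,k)$,
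$$\mathbf p^T\boldsymbol\rho_k=(Q-k+1)\,\mathbf p^T\mathbf g_{k-1}\quad\text{for every earlier }\mathbf p.\tag{16}$$
It holds for $k=1$. We set $g_{k,i}=\mu_i\rho_{k,i}$, where $\boldsymbol\mu\in[0,1]^{I_j}$ satisfies
$$\mathbf p^T\mathbf g_k=\frac{\mathbf p^T\boldsymbol\rho_k}{Q-k+1}\ \text{ for every }\mathbf p\text{ so far},\qquad\sum_{i\in Z_k}\mu_i=\frac{|Z_k|}{Q-k+1}.$$
The constant vector with entries $1/(Q-k+1)$ is feasible. For $k=Q$ we use it, so that $\mathbf g_Q=\boldsymbol\rho_Q$. For $k<Q$ we take a vertex, which has at most $J+1$ fractional entries. By (16), $\mathbf g_k-\mathbf g_{k-1}$ is orthogonal to every earlier $\mathbf p$. The constraints on $\boldsymbol\mu$ also give (16) for $k+1$.

The indices of $Z_k$ with $\mu_i=0$ remain in $Z_{k+1}$. Hence, for $k<Q$,
$$\frac{|Z_{k+1}|}{Q-k}\ge\frac{|Z_k|}{Q-k+1}-(J+1).$$
It follows that $|Z_Q|\ge6J^3/Q-(Q-1)(J+1)\ge5J$. By construction, $\sum_k\mathbf g_k=\boldsymbol\rho_1$ and $\sum_k|g_{k,i}|\le1$. For $i\in Z_Q$, we have $\rho_{1,i}=g_{Q,i}=1$ and $g_{k,i}=0$ for $k<Q$.

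*Choosing $\mathbf v$.* In round $(j,Q)$, let $\Pi$ be the orthogonal projection in $\mathbb R^{Z_Q}$ onto the span of the restrictions of all $\mathbf p$ so far. Its trace is at most $J$, so some index $i_j\in Z_Q$ has diagonal entry $\pi\le1/5$. Put
$$\mathbf v=(\mathbf e_{i_j}-\Pi\mathbf e_{i_j})/(1-\pi),$$
extended by zero. Then $\mathbf v$ is orthogonal to every $\mathbf p$ so far, and $v_{i_j}=1$. The squares of its other entries sum to $\pi/(1-\pi)\le1/4$. All new columns now have the required orthogonality. Each row of (15) has $\ell_1$ norm at most 7 in the chosen coordinates, so $\|\mathbf a_i\|\le1$.

*The output fails.* Row $i_j$ of (15) is $\xi_0-2\xi_j+\xi_{j+1}$. A separator therefore satisfies
$$\xi_1>\xi_0>0,\qquad\xi_{j+1}-\xi_0>2(\xi_j-\xi_0)\quad(1\le j\le L).$$
In particular $\xi_{L+1}>0$. But the direction of $\xi_{L+1}$ was chosen orthogonal to the output.

*The matrix belongs to the class.* Let $\delta=2^{-L-1}$, and take
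$$\xi_j=1+(2^j-1)\delta,\qquad\zeta_{j,k}=2\xi_j(Q-k+1).$$
Summation by parts gives $\sum_k\zeta_{j,k}(\mathbf g_k-\mathbf g_{k-1})=2\xi_j\boldsymbol\rho_1$. Hence (15) equals $\mathbf 1-(1-\delta)\mathbf v$. The rows $i_1,\dots,i_L$ and the row $\xi_1-\xi_0$ take the value $\delta$. Every other row takes a value of at least $1/2$.

Since $\xi_j\le2$, the squared norm of this vector is at most $1+4(L+1)+16LQ^3\le25LQ^3$. Dividing the row values by $35\sqrt{LQ^3}$ shows that $A\in\mathcal D(L+1,s_0,2^{-L}s_0)$. □
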